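# A dimension barrier for the viscosity forward–backward method with a nonexpansive outer mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tianchai's inertial viscosity method for the inclusion $0\in Ax+Bx$ applies a nonexpansive mapping after each forward–backward step, without averaging it. We determine, to leading order in the dimension, the worst-case rate of the forward–backward residual of its iterates. Assume the hypotheses of the published convergence statement, viscosity weights $O(1/n)$, and step sizes within $O(1/n)$ of a constant. Let $\gamma_d$ be the supremum of the exponents $\gamma$ for which the residual is always $O(n^{-\gamma})$ in $\mathbb R^d$. We prove that
$$\frac{d+1}{4}\le \frac1{\gamma_d}\le \frac d4+6\log_2 d+22\qquad(d\ge4).$$
The convergence estimate covers all admissible nonlinear operators. The slow examples use only a rotation and a half-space. In infinite dimension, with admissible weights that are not $O(1/n)$, we show that the residual need not tend to zero.

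**Keywords:** Variational inclusion; Forward–backward splitting; Nonexpansive mapping; Rate of convergence; Diophantine approximation

## 1 Introduction

Let $H$ be a real Hilbert space. We consider the inclusion
$$0\in Ax+Bx \tag{1.1}$$
under the following standing assumption.

**(H)** The set $C\subset H$ is nonempty, closed and convex. The operator $A:H\to H$ is $\alpha$-inverse strongly monotone, and $B$ is maximal monotone with $D(B)\subset C$. The mapping $S:C\to C$ is nonexpansive, $f:C\to C$ is a $k$-contraction, and $\Omega=\operatorname{Fix}(S)\cap(A+B)^{-1}(0)\ne\emptyset$.

For $\lambda\in(0,2\alpha)$, put
$$J_\lambda=(I+\lambda B)^{-1},\qquad T_\lambda=J_\lambda(I-\lambda A),\qquad r(x)=\|x-T_\lambda x\|.$$
The residual $r$ vanishes exactly at the solutions of (1.1).

The methods below use sequences $\alpha_n\in(0,1)$, $\theta_n\in[0,\theta]\subset[0,1)$, $\lambda_n$ and $e_n\in H$, and the points $y_n=x_n+\theta_n(x_n-x_{n-1})$, where $x_0,x_1\in C$. The control conditions are:

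- **(C1)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C2)** $0<a\le\lambda_n\le b<2\alpha$;
- **(C3)** $\|e_n\|=o(\alpha_n)$;
- **(C4)** $\sum\|e_n\|<\infty$ and $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

Cholamjiak et al. [1] obtained the following result for an averaged scheme.

**Theorem A.** *Assume (H), (C1), (C2), the second part of (C4), $\beta_n\in(0,1)$ and $\liminf\beta_n(1-\beta_n)>0$. Then*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\big(\alpha_nf(x_n)+(1-\alpha_n)T_{\lambda_n}y_n\big) \tag{1.2}$$
*converges strongly to the point $x^*=P_\Omega f(x^*)$.*

Tianchai [2] removed the averaging and studied
$$x_{n+1}=S\big(\alpha_nf(x_n)+(1-\alpha_n)J_{\lambda_n}(y_n-\lambda_nAy_n+e_n)\big). \tag{1.3}$$
Theorem 3.1 of [2] asserts the same conclusion for (1.3) under (H) and (C1)–(C4). We do not use this assertion. Its proof applies the NST-condition (II), which fails for $S=-I$. Moreover, (1.3) contains Halpern's iteration [3], for which (C1) alone is known to be insufficient; see Suzuki [4]. In that special case, however, every point solves (1.1). It remains to ask whether (1.3) solves the inclusion, and how fast.

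For rates we add a condition that holds in the experiments of [2]:

- **(C5)** $\alpha_n+|\lambda_n-\lambda|=O(1/n)$ for some $\lambda$.

The closest earlier estimates give the following bounds, by way of inequality (2.1) below.

1. For the averaged scheme (1.2) with (C5), the results of Bravo, Cominetti and Pavez-Signé [5, Corollary 3.5] give $r(x_n)=O(n^{-1/4}\sqrt{\log n})$ in every Hilbert space.
2. For (1.3) with a constant step, no inertia, no errors and the tuned weights $\alpha_n=\min\{2/((1-k)n),1\}$, the results of Sabach and Shtern [6, Lemma 5] give $r(x_n)=O(n^{-1/2})$.
3. If $S$ and $T_\lambda$ are linear on $\mathbb R^d$, an estimate of Evron et al. [7, Lemma 23] gives $r((ST_\lambda)^nx)=O(\sqrt{d/n})$.

For nonlinear mappings, it is classical that a nonexpansive system acts isometrically on its limit sets [8, 9]; see also [10]. To our knowledge, no sharp dependence on the dimension has been obtained for the corresponding rates.

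In this paper we show that, under (H) and (C1)–(C5), the worst-case residual of (1.3) in $\mathbb R^d$ has exponent $(4+o(1))/d$ as $d\to\infty$. Thus the method does solve (1.1) in the sense that $r(x_n)\to0$, but none of the three bounds above extends to it. Section 3 proves the two sides of this result. Section 4 treats three special problems from [2] and gives an infinite-dimensional example, satisfying (H) and (C1)–(C4), in which $r(x_n)\not\to0$.

## 2 Preliminaries

We write $X\lesssim Y$ for $X=O(Y)$, and say in each proof what the constants depend on. Let $\mathbb T=\mathbb R/\mathbb Z$ and $\chi_n(\omega)=\exp(2\pi in\omega)$. The distance from $\omega$ to $0$ in $\mathbb T$ is $|\omega|_{\mathbb T}$. On $\mathbb T^m$ we take the maximum over the coordinates.

The first three lemmas are known.

**Lemma 2.1.** *Assume (H). Let $\lambda,\mu\in(0,2\alpha)$, $\kappa=1-\lambda/(2\alpha)$, $U=ST_\lambda$ and $z\in\Omega$.*

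(i) *The mappings $J_\lambda$, $I-\lambda A$, $T_\lambda$ and $U$ are nonexpansive, $r$ is $2$-Lipschitzian, and*
$$\kappa\, r(x)^2\le\|x-z\|^2-\|T_\lambda x-z\|^2\le\|x-z\|^2-\|Ux-z\|^2. \tag{2.1}$$

(ii) $\|T_\mu x-T_\lambda x\|\le|1-\mu/\lambda|\,r(x)$.

(iii) *If $r(x),r(y)\le\delta$, then $r\big(\frac{x+y}2\big)^2\le\delta\|x-y\|+\delta^2$.*

*Proof.* Part (i) is standard, and (2.1) holds because $T_\lambda$ is $2\alpha/(4\alpha-\lambda)$-averaged [11, Proposition 26.1]. For (ii), the point $p=T_\lambda x$ satisfies $p=J_\mu\big(p+\frac\mu\lambda(x-p)-\mu Ax\big)$, and $J_\mu$ is nonexpansive. For (iii), the point $T_\lambda\big(\frac{x+y}2\big)$ lies within $\frac12\|x-y\|+\delta$ of both $x$ and $y$. Now apply the parallelogram law. ∎

**Lemma 2.2** (badly approximable vectors and transference; [12, Chapter V]). *For each $m\ge1$ there are $\xi\in\mathbb T^m$ and $c,K>0$ such that:*

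(i) *$|q\xi|_{\mathbb T}\ge cq^{-1/m}$ for all integers $q\ge1$;*

(ii) *for every $\delta\in(0,1)$, the set $\{q\xi:0\le q\le K\delta^{-m}\}$ is $\delta$-dense in $\mathbb T^m$.*

**Lemma 2.3** (Riesz product; [13, Chapter V, §7]). *There is a probability measure $\varrho$ on $\mathbb T$ such that $\int\chi_n\,d\varrho=2^{-\sum|\epsilon_i|}$ when $n$ is a finite sum $\sum_{i\ge1}\epsilon_i4^i$ with $\epsilon_i\in\{-1,0,1\}$, and $\int\chi_n\,d\varrho=0$ otherwise.*

Next we consider sequences $\{v_n\}_{n\ge0}\subset\mathbb R^d$ such that
$$\|v_{n+1}\|\le\|v_n\|\le1,\qquad \|v_{n+1}-v_{l+1}\|\le\|v_n-v_l\|\qquad(n,l\ge0). \tag{2.2}$$
A *window* is a nonempty finite interval $W$ of nonnegative integers. Define
$$X_W(\omega)=|W|^{-1/2}\sum_{n\in W}v_n\chi_{-n}(\omega)\in\mathbb C^d,\qquad \nu_W(Y)=\int_Y\|X_W(\omega)\|^2\,d\omega .$$
The measure $\nu_W$ is invariant under $\omega\mapsto-\omega$ and has mass at most $1$.

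The next lemma says that such a sequence has at most $d$ frequencies, even if they are observed in different windows. It is a quantitative form of the orthogonality of the eigenvectors of an isometry. Studying $\langle v_n,v_l\rangle$ along diagonals is a familiar device in nonlinear ergodic theory [14].

**Lemma 2.4.** *Assume (2.2). Let $W_0,\dots,W_d$ be windows, and let $Y_0,\dots,Y_d\subset\mathbb T$ be Borel sets with $\nu_{W_i}(Y_i)\ge\tau>0$ for all $i$. Then, for some $i\ne j$,*
$$\operatorname{dist}(Y_i,Y_j)\,\min\{|W_i|,|W_j|\}\le30d^4\tau^{-2}.$$

*Proof.* Suppose not. Fix $i\neq j$, and put $\delta=\operatorname{dist}(Y_i,Y_j)\in(0,\frac12]$ and $\ell=\min\{|W_i|,|W_j|\}$. By (2.2),
$$\langle v_n,v_l\rangle=\tfrac12(\|v_n\|^2+\|v_l\|^2)-\tfrac12\|v_n-v_l\|^2$$
has total variation at most $3$ along each diagonal $n-l=\text{const}$.

Let $\Gamma(n,l)=\langle v_n,v_l\rangle$ on $W_i\times W_j$, and let $\Gamma=0$ elsewhere in $\mathbb Z^2$. Then $|\Gamma|\le1$, its variation on each diagonal is at most $5$, and its support meets fewer than $|W_i|+|W_j|$ diagonals. Hence, for integers $t\ge1$,
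$$\sum_{n,l}|\Gamma(n+t,l+t)-\Gamma(n,l)|^2\le10t(|W_i|+|W_j|).$$
By Parseval's identity,
$$\iint|\chi_t(\omega-\omega')-1|^2\,|\langle X_{W_i}(\omega),X_{W_j}(\omega')\rangle|^2\,d\omega\,d\omega'\le\frac{20t}{\ell}.$$
Average this over $1\le t\le t_0=\lceil1/\delta\rceil$. On $Y_i\times Y_j$, the first factor has average at least $2-1/(t_0\delta)\ge1$. Therefore the positive semidefinite matrices $F_i=\int_{Y_i}X_{W_i}X_{W_i}^*\,d\omega$ satisfy
$$\operatorname{tr}(F_iF_j)\le\frac{30}{\delta\ell}<\frac{\tau^2}{d^4}.$$
Since $\operatorname{tr}F_i\ge\tau$, there is a unit vector $u_i\in\mathbb C^d$ with $F_i\succeq(\tau/d)u_iu_i^*$. It follows that $|\langle u_i,u_j\rangle|<1/d$ for all $i\ne j$. The Gram matrix of $u_0,\dots,u_d$ is then strictly diagonally dominant, so these $d+1$ vectors in $\mathbb C^d$ are linearly independent. This is impossible. ∎

## 3 Main result

We first show that a prescribed term of the sequence is nearly the midpoint of many pairs of other terms. Put $\nabla_qv_n=v_{n+q}-v_n$ for $q\in\mathbb Z$.

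**Proposition 3.1.** *Assume (2.2). Let $s,N\ge1$ be integers and let $0<\rho<1$. Then there are at least $c\rho^{d/4+11s/2}N$ integers $q\in[0,N]$ such that*
$$\|v_{N+q}-2v_N+v_{N-q}\|\le K\rho^{1-2^{-s}},$$
*where $c,K>0$ depend only on $d$ and $s$.*

Dirichlet's box principle gives small second differences on average over a window preceding $N$, at a cost of $\rho^{1/2}$ for each pair of frequencies. We transfer this estimate to the index $N$ in $s$ stages. By Lemma 2.4, all stages together involve at most $d/2$ pairs.

*Proof.* Constants depend only on $d$ and $s$. Put $h_j=\rho^{1-2^{-j}}$, so that $h_j^2=\rho h_{j-1}$ and $h_j\ge\rho$. We construct nonempty sets of integers $E_0\supset\dots\supset E_s$ and sets $\Theta_0\subset\dots\subset\Theta_s\subset\mathbb T$. The set $\Theta_j$ will consist of $0$, $\frac12$ and $m_j\le d/2$ further pairs $\pm\omega$, and we will have:

- **(a)** $|E_j|\gtrsim\rho^{m_j/2+11j/2}N$;
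- **(b)** $|q\omega|_{\mathbb T}\le\sqrt\rho$ for $q\in E_j-E_j$ and $\omega\in\Theta_j$;
- **(c)** $\|\nabla_p\nabla_qv_n\|\lesssim h_j$ for $p,q\in E_j-E_j$ and $|n-N|\le\operatorname{diam}E_j$.

The proposition then follows by taking $q\in E_s-\min E_s$, $p=-q$ and $n=N$.

Let $E_0$ consist of the even integers in $[0,N/10]$, and let $\Theta_0=\{0,\frac12\}$. These satisfy (a)–(c). This choice also keeps all indices below nonnegative. Suppose that stage $j-1$ is complete, and write $E=E_{j-1}$.

*Step 1: choice of a window.* Put $M=\lceil1/\rho\rceil$. Let $L=L_j\ge0$ be the least integer such that some interval $[t,t+L]$, $t\in\mathbb Z$, contains at least $|E|/M$ points of $E$. Fix such an interval, and note that $L\le\operatorname{diam}E$.

If $L<12$, then $|E|\lesssim1/\rho$. By (a), the single value $q=0$ then proves the proposition. So assume $L\ge12$.

By minimality, $M$ blocks of $L$ consecutive integers cannot cover $E$. A greedy choice therefore gives
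$$t_0<t_1<\dots<t_M\quad\text{in }E,\qquad t_{i+1}-t_i\ge L. \tag{3.1}$$
Let $W=W_j=[N-2L/3,\,N-L/3]\cap\mathbb Z$. Then $|W|\ge L/4$. We write $\operatorname{Avg}$ for the average over $n\in W$.

*Step 2: choice of frequencies.* Put $\eta=\eta_j=128d^4\rho^{-4}/L$, so that $\eta|W|>30d^4\rho^{-4}$. Step 3 will give $\operatorname{diam}E_j\le L_j$, so $\eta_j$ is nondecreasing in $j$.

Start with $\Theta=\Theta_{j-1}$. As long as there is an $\omega$ with
$$\operatorname{dist}(\omega,\Theta)\ge3\eta,\qquad \nu_W([\omega-\eta,\omega+\eta])\ge\rho^2,$$
add $\omega$ and $-\omega$ to $\Theta$. Attach to each of them the window $W$ and the arc of radius $\eta$ centred at it.

Arcs attached at stages $i\le j$ are at least $\eta_j$ apart. This includes the arcs at $\omega$ and $-\omega$, because $0,\frac12\in\Theta$. By Lemma 2.4 with $\tau=\rho^2$, at most $d$ points are added during all stages together. So the process ends with a set $\Theta_j$ for which $m_j\le d/2$.

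Let $Z=\{\omega:\operatorname{dist}(\omega,\Theta_j)\ge3\eta\}$. We claim that
$$\nu_W(Z)<6(d+1)\rho^2. \tag{3.2}$$
If $\eta>1/12$, then $Z$ is empty. Otherwise divide $\mathbb T$ into an even number of arcs with lengths in $[\eta,2\eta]$. Since no more points can be added, each half of such an arc meets $Z$ in a set of measure less than $\rho^2$.

If (3.2) fails, one of the two families of alternate arcs meets $Z$ in measure at least $3(d+1)\rho^2$. From its pieces, each of measure less than $2\rho^2$, we can form $d+1$ disjoint groups with measures in $[\rho^2,3\rho^2)$. These groups are at least $\eta$ apart, which contradicts Lemma 2.4. This proves (3.2).

*Step 3: the box principle.* Divide $[t,t+L]$ into $\lceil10\rho^{-9/2}\rceil$ equal intervals, and divide $\mathbb T$ into $\lceil\rho^{-1/2}\rceil$ equal arcs. Choose one member $\omega$ of each newly added pair. Classify the points $l\in E\cap[t,t+L]$ by the interval containing $l$ and by the arcs containing the points $l\omega$.

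Let $E_j$ be a largest class. Then (a) and (b) hold, and $\operatorname{diam}E_j\le\rho^{9/2}L/10$.

Put $P=(E_j-E_j)+(E_j-E_j)$. For $q\in P$ we have $|q|\le\rho^{9/2}L/5$, and hence
$$|q\omega|_{\mathbb T}\le2\sqrt\rho+3\eta|q|\lesssim\sqrt\rho\qquad(\omega\notin Z).$$
Apply Parseval's identity to the sequence truncated to $W$. Together with (3.2), it gives, for $p,q\in P$,
$$\operatorname{Avg}\|\nabla_p\nabla_qv_n\|^2\le\int|\chi_p-1|^2|\chi_q-1|^2\,d\nu_W+O\Big(\frac{|p|+|q|}{L}\Big)\lesssim\rho^2. \tag{3.3}$$

*Step 4: distances near the index $N$.* Fix $q\in P$. By (2.2), the function $\varphi_q(n)=\|\nabla_qv_n\|^2$ is nonincreasing in $n$. Put $\bar\varphi_q=\operatorname{Avg}\varphi_q(n)$. We show that
$$\varphi_q(l)=\bar\varphi_q+O(\rho h_{j-1})\qquad\text{whenever }|l-N|\le L/3. \tag{3.4}$$

For integers $u\ge0$, define
$$\Lambda(u)=\operatorname{Avg}\langle\nabla_{-q}\nabla_qv_n,\nabla_uv_n\rangle .$$
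By (3.3), $|\Lambda(u)|\lesssim\rho$. Hence there are $i<i'$ in (3.1) such that
$$|\Lambda(t_{i'}-t_0)-\Lambda(t_i-t_0)|\lesssim\rho/M\le\rho^2.$$
Put $u=t_i-t_0$ and $Q=t_{i'}-t_i\ge L$. Both belong to $E-E$, and
$$\nabla_Q=\nabla_{u+Q}-\nabla_u-\nabla_u\nabla_Q.$$
Property (c) of stage $j-1$ applies at every $n\in W$. With (3.3) and the Cauchy–Schwarz inequality, it yields $|\Lambda(Q)|\lesssim\rho h_{j-1}$.

Expanding the square and summing by parts, we obtain
$$\begin{aligned}\operatorname{Avg}\varphi_q(n+Q)&=\operatorname{Avg}\|\nabla_qv_n+\nabla_q\nabla_Qv_n\|^2\\&\ge\bar\varphi_q+2\operatorname{Avg}\langle\nabla_qv_n,\nabla_q\nabla_Qv_n\rangle\\&=\bar\varphi_q+2\Lambda(Q)+O(|q|/L)\;\ge\;\bar\varphi_q-O(\rho h_{j-1}).\end{aligned}$$
If $n\in W$ and $|l-N|\le L/3$, then $n\le l\le n+Q$. So $\operatorname{Avg}\varphi_q(n+Q)\le\varphi_q(l)\le\bar\varphi_q$, and (3.4) follows.

*Step 5: second differences near $N$.* Let $p,q\in E_j-E_j$. We use the Euclidean identity
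$$\|\nabla_p\nabla_qv_l\|^2=\varphi_p(l)+\varphi_p(l+q)+\varphi_q(l)+\varphi_q(l+p)-\varphi_{p+q}(l)-\varphi_{p-q}(l+q).$$
Averaging it over $W$ and using (3.3) gives
$$2\bar\varphi_p+2\bar\varphi_q-\bar\varphi_{p+q}-\bar\varphi_{p-q}=O(\rho^2).$$
If $|l-N|\le\operatorname{diam}E_j$, then (3.4) applies to all six terms of the identity. Hence $\|\nabla_p\nabla_qv_l\|^2\lesssim\rho h_{j-1}=h_j^2$. This is (c), and the induction is complete. ∎

From now on, let $g(d)=\frac d4+6\log_2d+22$.

**Theorem 3.2.** *Let $H=\mathbb R^d$. Assume (H), (C1)–(C4) and $\lambda_n\to\lambda$. Then the sequence (1.3) satisfies*
$$r(x_n)=O\big(\varepsilon_n^{1/g(d)}\big),\qquad\text{where}\quad\varepsilon_n=\frac1n+\max_{n/2\le i\le n}\big(\alpha_i+|\lambda_i-\lambda|\big).$$
*In particular $r(x_n)\to0$, and $r(x_n)=O(n^{-1/g(d)})$ under (C5).*

*Proof.* Constants may depend on the data, but not on $n$ or $\rho$. Fix $z\in\Omega$, and put $U=ST_\lambda$ and $u_n=J_{\lambda_n}(y_n-\lambda_nAy_n+e_n)$. By (C3) and (C4),
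$$\|u_n-T_{\lambda_n}x_n\|\le\theta_n\|x_n-x_{n-1}\|+\|e_n\|\lesssim\alpha_n.$$
Therefore
$$\|x_{n+1}-z\|\le(1-(1-k)\alpha_n)\|x_n-z\|+O(\alpha_n),$$
and $\|x_n-z\|\le R$ for some $R>0$ and all $n$. Lemma 2.1(ii) now gives
$$\|x_{n+1}-Ux_n\|\le\alpha_n\|f(x_n)-T_\lambda x_n\|+\|u_n-T_\lambda x_n\|\lesssim\alpha_n+|\lambda_n-\lambda|. \tag{3.5}$$

Put $s=\lfloor\log_2d\rfloor+1$ and $\sigma=d/4+11s/2+4$. Let $0<\rho<1$, $N=\lceil\rho^{-\sigma}\rceil$ and $\|x-z\|\le R$. The sequence $v_i=(U^ix-z)/R$ satisfies (2.2). By Proposition 3.1, there are $\gtrsim\rho^{-4}$ integers $q\in[0,N]$ for which the midpoint of $U^{N-q}x$ and $U^{N+q}x$ is within $O(\rho^{1-2^{-s}})$ of $U^Nx$.

By (2.1), $\sum_ir(U^ix)^2\le R^2/\kappa$. So one of these integers satisfies $r(U^{N\pm q}x)\lesssim\rho^2$. By Lemma 2.1(iii), the corresponding midpoint has residual $O(\rho)$. Since $r$ is Lipschitzian,
$$r(U^Nx)\lesssim\rho^{1-2^{-s}},\quad\text{uniformly for }\|x-z\|\le R. \tag{3.6}$$

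For large $n$, take $\rho=\varepsilon_n^{1/(\sigma+1)}$. Then $N\varepsilon_n\le2\rho$, and in particular $N\le n/2$. By (3.5) and the nonexpansiveness of $U$,
$$\|x_n-U^Nx_{n-N}\|\lesssim N\varepsilon_n\lesssim\rho.$$
With (3.6), this gives $r(x_n)\lesssim\varepsilon_n^{(1-2^{-s})/(\sigma+1)}$. Finally, since $2^s\ge d+1$ and $s\le d$,
$$\frac{\sigma+1}{1-2^{-s}}\le\Big(1+\frac1d\Big)\Big(\frac d4+\frac{11s}2+5\Big)\le g(d).\qquad∎$$

We now show that the leading term $d/4$ cannot be reduced, for any step sizes satisfying (C2) and any weights of order $1/n$.

**Theorem 3.3.** *Let $d\ge4$, $\gamma>2/(\lfloor d/2\rfloor+1)$ and $\alpha>0$. Let $\{\lambda_n\}$ satisfy (C2), and let $\alpha_n\in(0,1)$ satisfy $c_1/n\le\alpha_n\le c_2/n$ with $c_1>0$. Take $C=H=\mathbb R^d$, $B=0$, $\theta_n=0$ and $e_n=0$.*

*Then there are a closed half-space $D$, a rotation $S$, a linear contraction $f$ and a starting point such that (H) holds with $A=(I-P_D)/(2\alpha)$, the sequence (1.3) converges to $0=P_\Omega f(0)$, and, for every $\lambda\in(0,2\alpha)$,*
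$$\limsup_{n\to\infty}n^\gamma r(x_n)=\infty.$$
*The same sequence is also generated with $f=0$ and suitable errors satisfying (C3) and (C4).*

*Proof.* Constants are independent of $n$ and $N$. Put $m=\lfloor d/2\rfloor-1$. We work in $\mathbb C^m\times\mathbb R^2$ and add an unused coordinate if $d$ is odd. Choose $\eta\in(0,\frac14]$ so small that $\delta=4c_2\eta$ satisfies $\frac2{m+2}+2\delta<\gamma$. With $\xi$ from Lemma 2.2, define
$$\begin{aligned}\ell(w,s,t)&=\operatorname{Re}\textstyle\sum_jw_j-s-t,\qquad D=\{\ell\le0\},\\ S(w,s,t)&=(\chi_1(\xi_1)w_1,\dots,\chi_1(\xi_m)w_m,\,s,\,t),\\ f(w,s,t)&=((1-\eta)w,\,(1-\eta)s,\,(1-2\eta)t).\end{aligned}$$
Since $I-P_D$ is firmly nonexpansive and $0\in\Omega$, assumption (H) holds. Moreover, $r$ is a positive multiple of $\ell_+=\max\{\ell,0\}$.

Start from $x_0=x_1=(1,\dots,1,\,m-\frac14,\,\frac14)$. Write $x_n=\pi_n(w_n,s_n,t_n)$, where $\pi_n=\prod_{1\le i<n}(1-\eta\alpha_i)$. Then (1.3) becomes
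$$w_{n+1,j}=\chi_1(\xi_j)(w_{n,j}-\mu_n),\qquad s_{n+1}=s_n+\mu_n,\qquad t_{n+1}=(1-a_n)t_n+\mu_n,$$
where
$$a_n=\frac{\eta\alpha_n}{1-\eta\alpha_n},\qquad \mu_n=\frac{b_n\,\ell_+(w_n,s_n,t_n)}{m+2},\qquad b_n=\frac{\lambda_n(1-\alpha_n)}{2\alpha(1-\eta\alpha_n)}.$$
The numbers $b_n$ lie in $(0,1)$ and are bounded away from $0$. From $1-a_n\ge1-2\eta\alpha_n\ge\exp(-4\eta\alpha_n)$ and the bounds on $\alpha_n$, we get
$$n^{-\delta}\lesssim\pi_n\lesssim n^{-\eta c_1},\qquad a_nt_n\gtrsim n^{-1-\delta}. \tag{3.7}$$

Put $u_n=\sum_j|w_{n,j}|-s_n-t_n$, and call $n$ a *contact* if $\mu_n>0$. We check by induction that $u_n\ge0$ and $|w_{n,j}|\le1$. This is true for $n=1$. If it is true for $n$, then
$$0\le u_n\le\tfrac14-\textstyle\sum_{i<n}\mu_i.$$
Hence $|w_{n,j}|\ge\frac34$ and $(m+2)\mu_n\le u_n\le\frac14$. At a contact,
$$\textstyle\sum_j(|w_{n,j}|-\operatorname{Re}w_{n,j})<u_n. \tag{3.8}$$
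There $\operatorname{Re}w_{n,j}\ge\frac12\ge\mu_n$, so $|w_{n+1,j}|\le|w_{n,j}|$. At other indices the moduli do not change. In both cases
$$u_{n+1}\ge u_n-(m+2)\mu_n+a_nt_n\ge a_nt_n>0. \tag{3.9}$$
This completes the induction. It also shows that $(w_n,s_n,t_n)$ is bounded, so $x_n\to0$.

Fix $N$, and put $\bar u=\sup_{n\ge N}u_n\in(0,\frac14]$ and $\bar\mu=\sup_{n\ge N}\mu_n$.

*Contacts are far apart.* Let $n<n'$ be consecutive contacts with $n\ge N$. By (3.8), the arguments of $w_{n,j}-\mu_n$ and $w_{n',j}$ are $O(\sqrt{\bar u})$. Since $w_{n',j}=\chi_{n'-n}(\xi_j)(w_{n,j}-\mu_n)$, we have $|(n'-n)\xi|_{\mathbb T}\lesssim\sqrt{\bar u}$. Lemma 2.2(i) gives
$$n'-n\gtrsim\bar u^{-m/2}. \tag{3.10}$$

*A lower bound for $\bar u$.* By (3.10), the interval $[N,2N]$ contains a subinterval with integer endpoints, length $\gtrsim\min\{N,\bar u^{-m/2}\}$ and no contact in its interior. Applying (3.9) along it and using (3.7), we get
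$$\bar u\gtrsim N^{-1-\delta}\min\{N,\bar u^{-m/2}\}.$$
Hence $\bar u\gtrsim N^{-2/(m+2)-\delta}$.

*Comparison of $\bar\mu$ with $\bar u$.* Choose $n\ge N$ with $u_n\ge\bar u/2$. By Lemma 2.2(ii), there is an integer $q$ with $0\le q\lesssim\bar u^{-m/2}$ such that
$$\operatorname{Re}\textstyle\sum_j\chi_q(\xi_j)w_{n,j}\ge\sum_j|w_{n,j}|-\bar u/4.$$
By (3.10), only $O(1)$ contacts lie in $[n,n+q)$. The recursion therefore gives
$$\ell(w_{n+q},s_{n+q},t_{n+q})\ge\bar u/4-O(\bar\mu).$$
The left side is at most a constant times $\mu_{n+q}\le\bar\mu$. Thus $\bar\mu\gtrsim\bar u$.

So for every $N$ there is an $n\ge N$ with $\mu_n\gtrsim N^{-2/(m+2)-\delta}$. For this $n$,
$$r(x_n)\gtrsim\pi_n\mu_n\gtrsim n^{-2/(m+2)-2\delta}.$$
By the choice of $\delta$, we obtain $\limsup n^\gamma r(x_n)=\infty$.

Finally, $J_{\lambda_n}=I$ because $B=0$. We may therefore replace the contraction by $0$ and use the errors $e_n=\alpha_nf(x_n)/(1-\alpha_n)$, without changing the sequence. By (3.7), $\|e_n\|=O(n^{-1-\eta c_1})$, so (C3) and (C4) hold. ∎

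Theorems 3.2 and 3.3 together give the announced result.

**Corollary 3.4.** *Let $\gamma_d$ be the supremum of all $\gamma$ such that every sequence (1.3) in $\mathbb R^d$ satisfying (H) and (C1)–(C5) has $r(x_n)=O(n^{-\gamma})$, with a constant that may depend on the sequence. Then, for $d\ge4$,*
$$\frac{d+1}4\le\frac1{\gamma_d}\le\frac d4+6\log_2d+22.$$
*In particular, $d\gamma_d\to4$ as $d\to\infty$.*

**Remark 3.5.** For $d\ge16$, Theorem 3.3 gives $\gamma_d\le2/9$, already without errors or inertia. Under (C5), the averaged scheme (1.2) attains every exponent below $1/4$. In these dimensions, removing the averaging strictly worsens the worst-case rate.

## 4 Applications and examples

### 4.1 Variational inequalities, strict pseudocontractions and convex minimization

The following special cases of (1.3) are considered in [2]. Here $i_C$ is the indicator function of $C$.

1. Variational inequalities: $B=\partial i_C$.
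2. Fixed points of a $\beta$-strict pseudocontraction $V$: $A=I-V$, $\alpha=(1-\beta)/2$ and $B=\partial i_C$.
3. Minimization of $F+G$: $C=H$, $A=\nabla F$ and $B=\partial G$. Here $F,G:H\to\mathbb R$ are convex, $G$ is lower semicontinuous, and $\nabla F$ is $(1/\alpha)$-Lipschitzian.

**Theorem 4.1.** *Let $H=\mathbb R^d$ with $d\ge4$, and assume (H) and (C1)–(C5). Corollary 3.4 remains valid when the data are restricted to any one of these three classes. In the third class,*
$$(F+G)(T_\lambda x_n)-\min(F+G)=O(n^{-1/g(d)}),$$
*and the exponent cannot be replaced by any number greater than $8/(d+1)$.*

*Proof.* The example of Theorem 3.3 belongs to all three classes. Take $C=H$, $V=I-A$, $G=0$ and $F=\operatorname{dist}(\cdot,D)^2/(4\alpha)$.

For the objective bound, put $p=T_\lambda x_n$. The vector $(x_n-p)/\lambda+Ap-Ax_n$ is a subgradient of $F+G$ at $p$, and its norm is $O(r(x_n))$. Since $p$ stays bounded, Theorem 3.2 gives the estimate. In the example, $F(T_\lambda x_n)$ is a fixed positive multiple of $r(x_n)^2$, which proves the last assertion. ∎

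### 4.2 An infinite-dimensional example

By Theorem 3.2, a constant step size gives $r(x_n)\to0$ in finite dimension for all weights satisfying (C1). This fails in infinite dimension.

**Example 4.2.** *There are data satisfying (H) and (C1)–(C4) in a separable Hilbert space, with $\lambda_n=\lambda=1$, $\theta_n=0$ and $e_n=0$, such that*
$$\limsup_{n\to\infty}r(x_n)=\limsup_{n\to\infty}\operatorname{dist}\big(x_n,(A+B)^{-1}(0)\big)\ge0.045.$$

*Proof.* Let $C=H=L^2(\mathbb T,\varrho)$, regarded as a real space, with $\varrho$ from Lemma 2.3. The functions $\chi_n$ are unit vectors, and $0\le\langle\chi_n,\chi_l\rangle\le\frac12$ for $n\ne l$. Let $S$ be multiplication by $\chi_1$, let $f\equiv\chi_0$, and put
$$\alpha_n=\frac1{100\,i}\quad\text{if }n=4^i,\ i\ge1,\qquad \alpha_n=\frac{2^{-n}}{100}\quad\text{otherwise}.$$
Then (C1) holds. Choose $1=N_0<N_1<\cdots$ with $\prod_{N_j<n<N_{j+1}}(1-\alpha_n)\le\frac1{10}$. Define
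$$D=\{x:\langle x,\chi_{N_j}\rangle\le\tfrac38\text{ for all }j\ge1\},\qquad A=I-P_D,\qquad B=0.$$
Then (H) holds with $\alpha=1$ and $0\in\Omega$. Also $T_1=P_D$ and $(A+B)^{-1}(0)=D$.

Put $\zeta_n=\chi_{-n}-\frac12\chi_0$, $h_1=0$ and $h_{n+1}=(1-\alpha_n)h_n+\alpha_n\zeta_n$. By Lemma 2.3, the vectors $\zeta_{4^i}$ are pairwise orthogonal and have squared norm $\frac34$. The coefficient of $\zeta_l$ in $h_n$ lies in $[0,\alpha_l]$. Hence
$$\|h_n\|\le\frac1{100}\Big(\sqrt{\frac34\cdot\frac{\pi^2}6}+\frac32\Big)<0.03.$$
Consequently, for $0\le\sigma\le\frac12$,
$$\langle\sigma\chi_n+S^nh_n,\chi_l\rangle<\tfrac38\qquad(l\ne n). \tag{4.1}$$

Start from $x_0=x_1=\frac12\chi_1$. We show inductively that
$$x_n=\sigma_n\chi_n+S^nh_n,\qquad P_Dx_n=\sigma_n'\chi_n+S^nh_n,\qquad 0\le\sigma_n'\le\sigma_n\le\tfrac12.$$
The second formula implies the first at index $n+1$, with $\sigma_{n+1}=(1-\alpha_n)\sigma_n'+\alpha_n/2$.

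If $n\notin\{N_1,N_2,\dots\}$, then $x_n\in D$ by (4.1), and $\sigma_n'=\sigma_n$.

If $n=N_j$ with $j\ge1$, the choice of $N_j$ gives $\sigma_n\ge0.45$. So $\tau=\langle x_n,\chi_n\rangle-\frac38$ lies in $[0.045,\sigma_n]$. The projection of $x_n$ onto the half-space $\{\langle\cdot,\chi_n\rangle\le\frac38\}$ is $x_n-\tau\chi_n$. By (4.1) this point lies in $D$, so it equals $P_Dx_n$. This completes the induction and gives $r(x_{N_j})=\tau\ge0.045$. ∎

In particular, Theorem 3.1 of [2] is false as stated, even if its conclusion is weakened to $r(x_n)\to0$.

## 5 Conclusion

Under (H) and (C1)–(C5), the residual of method (1.3) tends to zero in $\mathbb R^d$, and its worst-case exponent is $(4+o(1))/d$. Under (H) and (C1)–(C4) alone, it need not tend to zero in infinite dimension. The exact value of $\gamma_d$ remains open, since our bounds for $1/\gamma_d$ differ by $O(\log d)$.
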